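# Which Aggregation Functions Keep GNNs with Global Readout within Graded Modal Logic?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the logical expressive power of aggregate-combine-readout graph neural networks (ACR-GNNs) depends on their aggregation functions. Funk and Kojelis (2026) showed that, with bounded aggregation, the first-order (FO) properties captured are those of graded modal logic with global counting ($\mathrm{GML}^\exists$). They also showed that sum aggregation with sum readout leads outside the logic $\mathrm C^2$. We strengthen both results.

On directed graphs, we extend the characterisation from FO to monadic second-order and fixed-point logic, and from bounded aggregation to all aggregation functions of *finite index*, such as median, mode and modular sum. Among functions given by a commutative monoid, this condition is also necessary.

On undirected graphs the boundary lies elsewhere. For a class of functions containing all of the above examples and the mean, we prove a dichotomy. Either the function is bounded in a weak sense and the characterisation holds, or the networks capture an FO property outside $\mathrm C^2$.

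Finally, ReLU networks with sum aggregation exceed $\mathrm C^2$ even if their sum readout counts only up to two.

## 1 Introduction

A graph neural network (GNN) computes an embedding for each vertex of a graph in a fixed number of rounds. In each round a vertex *aggregates* the embeddings of its neighbours. In an ACR-GNN it also receives a *readout* of the embeddings of all vertices. Many functions can serve in these two roles, and logic gives a way of comparing the resulting architectures.

Barceló et al. (2020) proved that, without readout, the FO properties captured by GNNs are those of graded modal logic (GML). No choice of aggregation function goes beyond this. With readout, the choice matters. Hauke and Wałęga (2026) captured an FO property outside $\mathrm C^2$, the two-variable logic with counting. Funk and Kojelis (2026) did so with *simple* networks, which use only sums and ReLU. They also proved that networks with bounded aggregation and arbitrary readout capture, relative to FO, exactly $\mathrm{GML}^\exists$.

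These results do not say where the change takes place, or whether it depends on FO as the background logic. We make three contributions.

First, on directed graphs, we weaken both hypotheses of the characterisation (Theorem 7). Aggregation functions need only have finite index. The property need only be *aperiodic*, a pumping condition that holds throughout monadic second-order logic (MSO) and fixed-point logic. Aperiodicity is the weakest possible hypothesis, since $\mathrm{GML}^\exists$ satisfies it. Conversely, every monoid aggregation function of infinite index leads outside $\mathrm C^2$.

Second, on undirected graphs, we prove the characterisation for aperiodic properties and *weakly bounded* aggregation. Under a semilinearity assumption, every other aggregation function leads outside $\mathrm C^2$ (Theorem 11). Funk and Kojelis announce their FO result for undirected graphs too, but their proof moves single directed edges, and its central step does not carry over (Example 12). We use a different argument.

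The table shows what is captured, relative to FO or MSO, when a function is available alongside bounded aggregation and arbitrary readout.

| Aggregation | Directed graphs | Undirected graphs |
|---|---|---|
| max, bounded sum | exactly $\mathrm{GML}^\exists$ | exactly $\mathrm{GML}^\exists$ |
| median, mode, modular sum | exactly $\mathrm{GML}^\exists$ | not within $\mathrm C^2$ |
| sum, mean | not within $\mathrm C^2$ | not within $\mathrm C^2$ |

Third, Funk and Kojelis ask about the FO properties expressible with sum aggregation and *bounded* sum readout. We show that these are not confined to $\mathrm C^2$, even for simple networks and readout bound 2 (Theorem 19).

Section 2 fixes definitions. Sections 3 and 4 treat directed and undirected graphs, Section 5 treats bounded readout, and Section 6 concludes. The appendix contains the proofs of four lemmas.

**Related Work.** The closest work is that of Funk and Kojelis (2026). Our Lemma 9 adapts their idea of redirecting edges to the first few vertices of each type. Cuenca Grau, Feng and Wałęga (2026) obtain $\mathrm{GML}^\exists$ without a background logic when aggregation and readout are both bounded. Our directed separations use the linear orders of Hauke and Wałęga (2026). Their purpose-built readout, which tests for repeated values, is already 2-bounded, but it is not a sum.

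Ahvonen et al. (2026) characterise networks with global attention relative to FO, building on Otto (2019). Ahvonen et al. (2024) and Schönherr and Lutz (2026) use MSO as a background logic for other architectures. Describing undirected graphs by linear equations on type counts, as we do in Section 4, is a technique from the study of $\mathrm C^2$ spectra (Kopczyński and Tan 2015). Kuusisto and Lutz (2026) survey the area.

## 2 Preliminaries

Multisets are finite, and $M_{|c}$ is $M$ with all multiplicities capped at $c$. A function $\alpha$ on multisets is *$c$-bounded* if $\alpha(M)=\alpha(M_{|c})$ for all $M$, and *bounded* if this holds for some $c$.

On vectors, $\le$ and $\min(a,c)$ are componentwise, and $e_j$ is the $j$-th unit vector. By Dickson's lemma, every subset of $\mathbb N^k$ has finitely many minimal elements. A set is *semilinear* if it is a finite union of sets $p+\mathbb Nq_1+\dots+\mathbb Nq_m$. Equivalently, it is definable in Presburger arithmetic (Ginsburg and Spanier 1966).

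**Graphs.** A graph $G=(V,E,f)$ is finite and non-empty, with features $f\colon V\to\{0,1\}^d$. We write $N(v)$ for the set of successors of $v$, and $\deg(v)=|N(v)|$. Directed graphs may have loops. Undirected graphs are symmetric and loopless. A *property* is an isomorphism-closed class of pointed graphs $(G,v)$, for a fixed $d$.

**Graph Neural Networks.** An ACR-GNN with $L\geq1$ layers computes $f^{(0)}=f$ and real vectors

$$f^{(i)}(v)=\mathsf{comb}_i\Big(f^{(i-1)}(v),\ \mathsf{agg}_i\{\!\{f^{(i-1)}(u)\mid u\in N(v)\}\!\},\ \mathsf{read}_i\{\!\{f^{(i-1)}(u)\mid u\in V\}\!\}\Big).$$

It *captures* the class of all $(G,v)$ with $\mathsf{cls}(f^{(L)}(v))=1$. All these functions are arbitrary unless we say otherwise. The network is *simple* if aggregation and readout are sums, each $\mathsf{comb}_i$ is an affine map followed by ReLU, and $\mathsf{cls}$ is a linear threshold.

**Aggregation Functions.** Let $x=(x_1,\dots,x_k)$ be a tuple of messages, possibly with repetitions, and let $a\in\mathbb N^k$. Then $a\cdot x$ is the multiset obtained by taking $a_j$ copies of each $x_j$. For an aggregation function $\alpha$, write $a\approx b$ if $\alpha(a\cdot x)=\alpha(b\cdot x)$ for all $x$.

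**Definition 1.** The function $\alpha$

- is *weakly bounded* if for each $k$ there is $c$ such that $a\approx\min(a,c)$ for all $a\in\mathbb N^k$;
- has *finite index* if $\approx$ has finitely many classes on each $\mathbb N^k$;
- is *tame* if each set $S_k=\{a\in\mathbb N^k\mid a\not\approx a+e_1\}$ is semilinear.

Bounded functions are weakly bounded. Weakly bounded functions have finite index and are tame.

**Example 2.**

1. A *monoid aggregation function* has the form $\alpha(M)=\bigoplus_{x\in M}h(x)$, where $h$ maps messages into a commutative monoid of real vectors. Examples are sum, product, max and modular sum. Here $S_k$ is downward closed, so $\alpha$ is tame by Dickson's lemma. Modular sum has finite index, and sum does not.
2. For fixed $x$, the dimension-wise median of $a\cdot x$ is determined by the outcomes of all comparisons between the sums $\sum_{j\in J}a_j$, for $J\subseteq[1,k]$. So is the mode, with ties broken by a fixed order. Both functions are therefore tame and of finite index.
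3. For the mean, a non-zero $a$ is in $S_k$ exactly if $a_j>0$ for some $j\ne1$. So the mean is tame.
4. Any function that rounds its messages and its result to a finite number format has finite index.

None of sum, modular sum, median, mode and mean is weakly bounded.

An *$\alpha$-GNN* is an ACR-GNN in which each aggregation function is bounded or applies $\alpha$ to a fixed block of coordinates. Restricting to a block preserves finite index and weak boundedness.

**Logics.** GML is built from the features using Boolean connectives and $\Diamond_{\ge k}\varphi$, meaning that at least $k$ successors satisfy $\varphi$. The logic $\mathrm{GML}^\exists$ adds $\exists_{\ge k}\varphi$, meaning that at least $k$ vertices satisfy $\varphi$. In expressive power, $\mathrm{GML}^\exists\subseteq\mathrm C^2\subseteq\mathrm{FO}\subseteq\mathrm{MSO}$. Every $\mathrm{GML}^\exists$ formula is captured by an ACR-GNN with bounded aggregation, which evaluates one subformula per layer (Barceló et al. 2020; Cuenca Grau et al. 2026).

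**Aperiodic Properties.** An *extension* of $G$ of *size* $r$ is a graph $F$ consisting of $G$, as an induced subgraph, and $r$ new vertices. To *glue* extensions of $G$ is to take their union, with disjoint sets of new vertices. Let $F^n$ be the result of gluing $n$ copies of $F$.

**Definition 3.** A property $\mathcal P$ is *aperiodic* if for each $r$ there is $t_r$ such that, for every $(G,v)$ and every extension $F$ of $G$ of size at most $r$, membership of $(F^n,v)$ in $\mathcal P$ is the same for all $n\ge t_r$.

Aperiodic properties are closed under Boolean operations. The next lemma is a standard game argument; compare Lampis (2012).

**Lemma 4.** *Every property definable in MSO or in finite-variable infinitary logic is aperiodic. In particular, this holds for FO and for least and partial fixed-point logic.*

**Colouring Schemes.** A *scheme* of depth $L\ge1$ consists of finite sets $\Lambda_0=\{0,1\}^d$ and $\Lambda_{i+1}=\Lambda_i\times Q_i$, together with arbitrary maps $g_i\colon\mathbb N^{\Lambda_i}\to Q_i$ for $i<L$. It colours a graph by

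$$\tau_0(v)=f(v),\qquad \tau_{i+1}(v)=\big(\tau_i(v),\,g_i(a_i(v))\big),$$

where $a_i(v)$ counts the successors of $v$ by their $\tau_i$-colour. The *threshold scheme* $(L,c)$, for $c\ge1$, has $g_i(a)=\min(a,c)$.

Put $\Lambda=\Lambda_L$ and call $\tau(v)=\tau_L(v)$ the *type* of $v$. The *census* $\mathrm{cen}(G)\in\mathbb N^\Lambda$ counts the vertices of each type. The scheme *determines* $\mathcal P$ if membership of $(G,v)$ depends only on $\tau(v)$ and $\mathrm{cen}(G)$.

A colour $\lambda$ of depth at least $i$ has a prefix $\lambda|_i\in\Lambda_i$. For a count vector $a$, we obtain $a|_i\in\mathbb N^{\Lambda_i}$ by adding up the entries with the same prefix. A vector $a\in\mathbb N^\Lambda$ *fits* the type $(\lambda_0,q_0,\dots,q_{L-1})$ if $g_i(a|_i)=q_i$ for all $i<L$.

**Lemma 5.** *A labelling $\ell\colon V\to\Lambda$ equals $\tau$ if and only if, for every $v$, we have $\ell(v)|_0=f(v)$ and the vector counting the labels of the successors of $v$ fits $\ell(v)$.*

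*Proof.* The labelling $\tau$ satisfies the condition by definition. Conversely, the condition gives $\ell(v)|_i=\tau_i(v)$ for all $v$, by induction on $i$. ∎

**Lemma 6.** *Let an $L$-layer ACR-GNN capture $\mathcal P$.*

1. *If its aggregation functions have finite index, some scheme determines $\mathcal P$.*
2. *If they are $c$-bounded, the threshold scheme $(L,c)$ determines $\mathcal P$.*
3. *If they are weakly bounded, some threshold scheme determines $\mathcal P$.*

## 3 ACR-GNNs on Directed Graphs

In this section we prove the following characterisation, together with a converse.

**Theorem 7.** *Over directed graphs:*

1. *A property is definable in $\mathrm{GML}^\exists$ if and only if it is aperiodic and is captured by an ACR-GNN whose aggregation functions have finite index.*
2. *If $\alpha$ is the mean, or a monoid aggregation function of infinite index, then some $\alpha$-GNN captures an FO property that is not definable in $\mathrm C^2$.*

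The forward direction of Part 1 was noted in Section 2. By Lemma 6, the other direction reduces to the next statement.

**Proposition 8.** *Over directed graphs, every aperiodic property determined by a scheme is definable in $\mathrm{GML}^\exists$.*

Fix such a property $\mathcal P$ and its scheme. Types need not be definable in any of our logics, since they may record, say, that most successors are red. We will find a subgraph whose types are GML-definable in the original graph and which agrees with the original graph on $\mathcal P$. The first step is to bound the global counting.

**Lemma 9.** *There is $T>t_1$ such that membership of $(G,v)$ in $\mathcal P$ depends only on $\tau(v)$ and $\min(\mathrm{cen}(G),T)$.*

*Proof.* By Dickson's lemma, some $D\ge1$ bounds the entries of the minimal vectors fitting each type. Put $T=D+t_1$. Let $(G,v)$ and $(H,w)$ have the same type of the point and the same census up to $T$.

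For each type $\lambda$ occurring in $G$, choose a minimal fitting vector $a_\lambda$ below the count vector of some vertex of that type. Then $a_\lambda\le\min(\mathrm{cen}(G),D)$.

For any $n\in\mathbb N^\Lambda$ that agrees with $\mathrm{cen}(G)$ up to $T$, define a graph $K(n)$. Its vertices are the pairs $(\lambda,j)$ with $1\le j\le n(\lambda)$, with features $\lambda|_0$. There is an edge from $(\lambda,j)$ to $(\lambda',j')$ exactly if $j'\le a_\lambda(\lambda')$. The point is $(\tau(v),1)$.

By Lemma 5, $(\lambda,j)$ has type $\lambda$. So $K(\mathrm{cen}(G))$ agrees on $\mathcal P$ with $(G,v)$, and $K(\mathrm{cen}(H))$ agrees with $(H,w)$.

The vertices $(\lambda,j)$ with $j>D$ are copies of one extension of size 1 of the rest of $K(n)$. Wherever the two censuses differ, both graphs contain at least $t_1$ such copies. By aperiodicity, we can pass from one graph to the other, one type at a time, without affecting $\mathcal P$. ∎

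Put $k=|\Lambda|$. Let $G^*$ arise from $G$ by deleting edges, and let $\tau^*$ denote types in $G^*$. We call $G^*$ a *thinning* of $G$ if, for every deleted edge $(u,w)$, the vertex $u$ has at least $kT$ successors $w'$ in $G^*$ with $\tau^*(w')=\tau^*(w)$. Thinning may change both the types and the census. It nevertheless preserves $\mathcal P$, as we prove in Appendix C.

**Lemma 10.** *If $G^*$ is a thinning of $G$, then $(G,v)\in\mathcal P$ if and only if $(G^*,v)\in\mathcal P$.*

*Proof of Proposition 8.* Put $C_i=k^{L+1-i}T$ for $0\le i\le L$. In any graph $G$ we define labels $\ell_i(u)\in\Lambda_i$ and *quotas* $b_i(u)\in\mathbb N^{\Lambda_i}$. In this proof, $a_i(u)$ counts the successors of $u$ in $G$ by their $\ell_i$-label. We require

$$\min(a_i(u),C_i)\le b_i(u)\le\min(a_i(u),C_0),\qquad b_i(u)|_{i-1}=b_{i-1}(u)\ \text{ for } i\geq 1. \tag{1}$$

Start with $\ell_0=f$ and $b_0(u)=\min(a_0(u),C_0)$. Then set

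$$\ell_{i+1}(u)=\big(\ell_i(u),\,g_i(b_i(u))\big),$$

and let $b_{i+1}(u)$ be the lexicographically least solution of (1).

To see that a solution exists, fix $u$ and $\kappa\in\Lambda_i$. Summing over the at most $k$ colours $\lambda\in\Lambda_{i+1}$ with prefix $\kappa$ gives

$$\sum_\lambda\min(a_{i+1}(\lambda),C_{i+1})\le\min(a_i(\kappa),C_i)\le b_i(\kappa)\le\min(a_i(\kappa),C_0)\le\sum_\lambda\min(a_{i+1}(\lambda),C_0).$$

So $b_i(\kappa)$ can be distributed among these colours within the required bounds.

Labels and quotas range over finite sets, and (1) involves $a_i(u)$ only through $\min(a_i(u),C_0)$. By induction on $i$, each statement "$\ell_i(u)=\lambda$" or "$b_i(u)=b$" is therefore expressed by a GML formula that does not depend on $G$.

Form $G^*$ by keeping, for each $u$ and $\lambda$, exactly $b_L(u)(\lambda)$ of the edges from $u$ to vertices with $\ell_L$-label $\lambda$. The vector $b_L(u)$ fits $\ell_L(u)$, so $\tau^*=\ell_L$ by Lemma 5. If $u$ loses an edge to a vertex labelled $\lambda$, then $b_L(u)(\lambda)<a_L(u)(\lambda)$, and (1) gives $b_L(u)(\lambda)\ge C_L=kT$. Hence $G^*$ is a thinning.

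By Lemmas 9 and 10, membership of $(G,v)$ in $\mathcal P$ depends only on $\ell_L(v)$ and on the number, up to $T$, of vertices with each $\ell_L$-label. These data take finitely many values, each described by a $\mathrm{GML}^\exists$ formula. A disjunction of such formulas defines $\mathcal P$. ∎

For the converse we use the fact that the FO property of being a strict linear order is not definable in $\mathrm C^2$ (Hauke and Wałęga 2026).

*Proof of Theorem 7(2).* We follow the test of Hauke and Wałęga. A graph is a strict linear order exactly if its degrees are pairwise distinct and the successors of each vertex of degree $j$ have degrees $0,\dots,j-1$. Once each vertex knows its degree, this can be checked by 1-bounded aggregation and a readout. So it suffices to compute degrees.

Let $\alpha$ be a monoid aggregation function of infinite index. We claim that for every $n$ there is a single message $x$ such that $\alpha(0\cdot x),\dots,\alpha(n\cdot x)$ are distinct. Suppose this fails for $n$. Then for every $x$ the sequence $\alpha(j\cdot x)$ is periodic from $j=n$ on, with period dividing $n!$. So $a\approx b$ whenever $\min(a,n)=\min(b,n)$ and $a\equiv b\pmod{n!}$. This gives finite index, a contradiction.

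The network reads out $n=|V|$, lets every vertex send the corresponding $x$, and recovers degrees from the values of $\alpha$.

For the mean, the network first checks that exactly one vertex has no successor and that all other vertices point to it. This holds in every strict linear order. At any other vertex $v$, the mean of the indicator of this sink is then $1/\deg(v)$. ∎

## 4 ACR-GNNs on Undirected Graphs

On undirected graphs, finite index no longer suffices. Its place is taken by weak boundedness.

**Theorem 11.** *Over undirected graphs:*

1. *A property is definable in $\mathrm{GML}^\exists$ if and only if it is aperiodic and is captured by an ACR-GNN with weakly bounded aggregation functions.*
2. *If $\alpha$ is tame and not weakly bounded, then some $\alpha$-GNN captures an FO property that is not definable in $\mathrm C^2$.*

The central step of Funk and Kojelis, like our Lemma 9, truncates the census while leaving the types unchanged. This is impossible on undirected graphs.

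**Example 12.** Let $c\ge2$. Consider the FO property of being a disjoint union of stars, each with a blue centre and exactly $c$ red leaves. With $c$-bounded aggregation, a network can check that the graph consists of such stars with *at least* $c$ leaves. By readout it can then check that there are exactly $c$ times as many red vertices as blue ones. So the threshold scheme $(L,c)$ determines the property, for some $L$. Yet $T$ stars with $c$ leaves and $T$ stars with $c+1$ leaves have the same census up to $T$, for every $T$.

By Lemma 6, Part 1 of the theorem follows from the next proposition.

**Proposition 13.** *Over undirected graphs, every aperiodic property determined by a threshold scheme is definable in $\mathrm{GML}^\exists$.*

Fix such a property $\mathcal P$ and its scheme $(L,c)$. Say that a type $\lambda$ is *open to* a type $\lambda'$ if the last component of $\lambda$ records at least $c$ neighbours of colour $\lambda'|_{L-1}$. The definition of the threshold scheme gives two facts.

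- **(F1)** If $a$ fits $\lambda$, then so does $\min(a,c)$.
- **(F2)** If $a$ fits $\lambda$ and $\lambda$ is open to $\lambda'$, then $a+e_{\lambda'}$ fits $\lambda$.

Let $a(v)\in\mathbb N^\Lambda$ count the neighbours of $v$ by type. The *view* of $v$ is the pair $(\tau(v),\min(a(v),c))$. The *profile* $z(G)$ is the finite vector with coordinates

$$x_{\lambda,\delta}=|\{v\mid v\text{ has view }(\lambda,\delta)\}|,\qquad s_{\lambda,\lambda'}=\sum_{\tau(v)=\lambda}\max\big(a(v)(\lambda')-c,\,0\big).$$

For any vector with these coordinates, put $m_{\lambda,\lambda'}=\sum_\delta\delta(\lambda')\,x_{\lambda,\delta}$. In a profile, $m_{\lambda,\lambda'}+s_{\lambda,\lambda'}$ counts the ordered pairs of adjacent vertices of types $\lambda$ and $\lambda'$. Hence every profile satisfies

$$\begin{aligned}
&m_{\lambda,\lambda'}+s_{\lambda,\lambda'}=m_{\lambda',\lambda}+s_{\lambda',\lambda},\\
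&m_{\lambda,\lambda}+s_{\lambda,\lambda}\text{ is even},\\
&s_{\lambda,\lambda'}=0\text{ unless $\lambda$ is open to $\lambda'$}.
\end{aligned}\tag{2}$$

Let $\Gamma$ be the group of integer solutions of (2), and put $B=12c^2$. The next lemma, proved in Appendix D, turns large solutions into extensions.

**Lemma 14.** *Let $G$ be undirected and let $y\in\Gamma$ be non-negative. Suppose that each non-zero coordinate $x_{\lambda,\delta}$ of $y$ is at least $B$ and belongs to a view occurring in $G$. Label the vertices of $G$ by their types. Then $G$ has a labelled undirected extension $F_y$ such that:*

1. *the new vertices consist, for each view $(\lambda,\delta)$, of $x_{\lambda,\delta}$ vertices with label $\lambda$, features $\lambda|_0$, and exactly $\delta(\lambda')$ neighbours labelled $\lambda'$ for every $\lambda'$;*
2. *an old vertex labelled $\lambda'$ has a new neighbour labelled $\lambda$ only if $\lambda'$ is open to $\lambda$.*

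When any number of these extensions are glued, the labels are the types of the resulting graph. This follows from Lemma 5, using (F1) at new vertices and (F2) at old ones. In particular, the resulting census depends only on $G$ and on the sum of the vectors used.

*Proof of Proposition 13.* We first note that $\min(z(G),n)$ can be described in $\mathrm{GML}^\exists$ for each $n$. Views are GML-definable, which takes care of the coordinates $x_{\lambda,\delta}$. For the others, let $N_j$ count the vertices of type $\lambda$ with at least $c+j$ neighbours of type $\lambda'$. Then $\min(s_{\lambda,\lambda'},n)=\min(N_1+\dots+N_n,n)$.

Suppose $\mathcal P$ is not definable. Then for every $n$ there are $(G_n,v_n)\in\mathcal P$ and $(H_n,w_n)\notin\mathcal P$ whose points have the same type and whose profiles agree up to $n$.

Pass to a subsequence in which the type of the point is constant and each coordinate of $z(G_n)$ is constant or tends to infinity. Let $I$ be the set of coordinates tending to infinity. After dropping finitely many terms, $z(H_n)$ has the same constant values outside $I$. It also tends to infinity on $I$.

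Fix a member $(G,v)$ of the sequence $(G_n,v_n)$ whose profile is positive on $I$. Define

$$Z=\{y\in\Gamma\mid y\ge0,\ y\text{ vanishes outside }I\},\qquad Y=\{y\in Z\mid y\ge B\text{ on }I\}.$$

Lemma 14 applies to $G$ and every $y\in Y$. Let $\pi(y)=1$ if $(F_y,v)\in\mathcal P$, and $\pi(y)=0$ otherwise.

For large $n$, the vectors $y_n=z(G_n)-z(G)$ and $y'_n=z(H_n)-z(G)$ lie in $Y$. The graphs $F_{y_n}$ and $F_{y'_n}$ have the censuses of $G_n$ and $H_n$, respectively. Therefore

$$\pi(y_n)=1\quad\text{and}\quad\pi(y'_n)=0. \tag{3}$$

If $y'\le y$ both lie in $Z$, then so does $y-y'$. So the monoid $Z$ is generated by its minimal non-zero elements $\gamma_1,\dots,\gamma_h$, which are finitely many by Dickson's lemma. Fix $b_0\in Y$ and put $b_j=b_0+\gamma_j\in Y$ for $1\le j\le h$. Let $t=t_r$, where $r$ bounds the sizes of $F_{b_0},\dots,F_{b_h}$.

For $y\in Y$, apply aperiodicity to the base graph $F_y$ with copies of $F_{b_j}$ attached. This gives

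$$\pi(y+tb_j)=\pi(y+(t+1)b_j)\qquad(0\le j\le h).$$

Put $Y^*=Y+t(b_0+\dots+b_h)$. Adding any $b_j$ to a vector in $Y^*$ thus leaves it in $Y^*$ and preserves $\pi$.

Take $n$ so large that $y_n,y'_n\in Y^*$. Both vectors are sums of generators $\gamma_j$. So for large $N$, both $y_n+Nb_0$ and $y'_n+Nb_0$ are sums of vectors $b_j$. It follows that

$$\pi(y_n)=\pi(y_n+y'_n+Nb_0)=\pi(y'_n),$$

contradicting (3). ∎

The bounded-degree theorem of Funk and Kojelis extends accordingly, by their reduction.

**Corollary 15.** *Over directed or undirected graphs of degree at most $c$, an aperiodic property is captured by an ACR-GNN if and only if it is definable in $\mathrm{GML}^\exists$.*

*Proof.* Given a network, replace each $\mathsf{agg}_i$ by $M\mapsto\mathsf{agg}_i(M_{|c})$ and add a test of the degree bound. Over all graphs, the new network captures the intersection of the property with an FO property. This intersection is aperiodic, so Theorem 7 or Theorem 11 applies. The other direction was noted in Section 2. ∎

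We turn to Part 2 of Theorem 11. For inexpressibility we use a special case of the characterisation of $\mathrm C^2$ by bounded colour refinement (Hauke and Wałęga 2026).

**Lemma 16.** *Colour the vertices of two undirected graphs so that colours determine features. Suppose that the colour of a vertex determines, up to $c$ and uniformly in both graphs, how many neighbours and how many other non-neighbours of each colour it has. Then vertices of equal colour satisfy the same $\mathrm C^2$ formulas with counting thresholds at most $c$.*

Let $\alpha$ be tame and not weakly bounded. If the first coordinate is below $c$ throughout $S_k$, then by symmetry $a\approx a+e_j$ whenever $a_j\ge c$, and so $a\approx\min(a,c)$ on $\mathbb N^k$. Hence for some $k$ the first coordinate is unbounded on $S_k$. Being semilinear, $S_k$ then contains a ray $p+\mathbb Nq$ with $q_1>0$.

After tripling $q$, we have $m:=\sum_jq_j\ge3$. For each $n$ choose a message tuple $x^{(n)}$ with

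$$\alpha\big((p+nq+e_1)\cdot x^{(n)}\big)\ne\alpha\big((p+nq)\cdot x^{(n)}\big). \tag{4}$$

Also choose $\sigma\colon[1,m]\to[1,k]$ with $\sigma(1)=1$ and $|\sigma^{-1}(j)|=q_j$ for all $j$.

We now describe graphs in which two vertices receive the two multisets in (4), although $\mathrm C^2$ cannot tell these vertices apart.

**Definition 17.** A *skew wheel* is an undirected graph in which each vertex has exactly one of the following features: *hub*, *leaf of sort $j$* for $j\in[1,k]$, or *rim vertex of position $i$* for $i\in[1,m]$. It has exactly three hubs. These can be named $h_0,h_1,h_2$, with indices modulo 3, so that the following hold.

1. No two hubs are adjacent. Each leaf has exactly one neighbour, which is a hub. Each hub is adjacent to exactly $p_j$ leaves of sort $j$.
2. A rim vertex of position $i$ has exactly three neighbours: a hub, and rim vertices of positions $i-1$ and $i+1$ modulo $m$. The rim thus splits into *blocks*, which are paths with positions $1,\dots,m$. The last vertex of a block is adjacent to the first vertex of the *next* block.
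3. In each block, the vertices of positions $2,\dots,m$ are adjacent to the same hub, the *owner* of the block. If a block is owned by $h_j$, the next block is owned by $h_{j+1}$.
4. Exactly one vertex of position 1 is not adjacent to the owner of its block. This vertex is adjacent to $h_0$, and its block is owned by $h_2$.

*Proof of Theorem 11(2).* Treat $h_0,h_1,h_2$ as additional proposition letters. A $\mathrm{GML}^\exists$ formula $\psi$ can say that the features are as described, that these letters name the three hubs, and that Conditions 1–4 hold. Quantifying over the three hubs shows that being a skew wheel is an FO property.

*An $\alpha$-GNN captures skew wheels.* We describe its behaviour on a skew wheel. Passing to the next block is a permutation, so by Condition 3 all hubs own the same number $n$ of blocks. The network obtains $n$ by reading out $|V|=3+3\sum_jp_j+3mn$.

Leaves of sort $j$ now send $x^{(n)}_j$, and rim vertices of position $i$ send $x^{(n)}_{\sigma(i)}$. Let $y_j$ be the value of $\alpha$ at $h_j$. The hubs $h_0$ and $h_1$ receive the two multisets in (4), so $y_0\ne y_1$.

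Four rounds of 1-bounded aggregation pass each value from its hub to position 2, then to position 1, then to position $m$, and then to a hub. In this way $h_j$ learns $y_{j+1}$. It takes $(y_j,y_{j+1})$ as its identifier. The three identifiers are distinct, since a coincidence would give $y_0=y_1=y_2$.

A readout sends the three identifiers to all vertices. The network evaluates $\psi$ under all six assignments of the letters to the identifiers, and accepts if one of them satisfies $\psi$. Thus it accepts every skew wheel. On an arbitrary graph, it rejects if any step is undefined. It accepts only after verifying $\psi$ for some interpretation of the letters, so it accepts only skew wheels.

*No $\mathrm C^2$ formula defines skew wheels.* Given $c$, take a skew wheel $G$ whose rim is one cycle of $3n$ blocks, with $n>c$. Obtain $H$ by attaching the exceptional vertex to $h_2$ instead of $h_0$. Then $H$ violates Condition 4 under every naming of the hubs.

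Colour both graphs by features. Corresponding colour classes have equal sizes. The number of neighbours of a given colour is fixed by the colour of the vertex, with one exception: a hub has between $n-1$ and $n+1$ neighbours among the $3n$ rim vertices of each position. In that case it has at least $c$ neighbours and at least $c$ non-neighbours of that colour. So Lemma 16 applies. ∎

**Remark 18.** Some assumption on $\alpha$ is needed in Part 2 of both theorems. Fix either kind of graph. List all pairs $(\varphi,L)$, where $\varphi$ is an FO formula not equivalent to any $\mathrm{GML}^\exists$ formula, so that each pair occurs infinitely often.

Put $c_1=1$. Given $c_j$, Proposition 8 or 13 provides two pointed graphs that $\varphi_j$ separates, but that have the same census and type of the point in the scheme $(L_j,c_j)$. Let $c_{j+1}$ exceed $c_j$ and all their degrees. Let $\alpha(M)$ be the largest $c_j$ that is at most some multiplicity in $M$, and 0 if $M$ is empty.

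This $\alpha$ has infinite index, yet on the $j$-th pair of graphs it acts as a $c_j$-bounded function. Given an $L$-layer $\alpha$-GNN and a listed $\varphi$, choose $j$ with $(\varphi_j,L_j)=(\varphi,L)$ and $c_j$ above the bounds of the network's other aggregation functions. By Lemma 6, the network does not separate the $j$-th pair. So $\alpha$-GNNs capture no FO property outside $\mathrm{GML}^\exists$.

## 5 ACR-GNNs with Bounded Readout

We now keep sum aggregation and restrict the readout. Write $\mathrm{sum}_j(M)$ for the sum of $M_{|j}$. A *simple ACR-GNN with 2-bounded readout* is defined like a simple one, except that each readout function is $\mathrm{sum}_1$ or $\mathrm{sum}_2$.

**Theorem 19.** *Over both directed and undirected graphs without features, some simple ACR-GNN with 2-bounded readout captures an FO property that is not definable in $\mathrm C^2$. In the undirected case, a single use of $\mathrm{sum}_2$ suffices. Moreover, the property is then undefinable in $\mathrm C^2$ even over connected planar graphs with just two vertices of degree above 2.*

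*Proof.* Simple layers can copy non-negative values. For an integer $x$, the truth value of $x\ge1$ is $\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. So, without readout, simple layers can compute degrees, integer linear comparisons, Boolean connectives and graded modalities.

*Undirected graphs.* Call a vertex of degree at least 3 a *hub*. Call a graph *well formed* if no two hubs are adjacent and every non-hub $u$ has exactly two neighbours, a hub $h(u)$ and a non-hub $u'$. Each pair $\{u,u'\}$ then forms a triangle with one hub or lies on a path of length 3 between two hubs. There are no other triangles. Consider the following FO property:

> The graph is well formed, has exactly two hubs, and exactly one of them lies on a triangle.

The network computes

$$s(u)=\mathrm{ReLU}\Big(\sum_{w\in N(u)}\deg(w)-2\deg(u)\Big).$$

In a well-formed graph, $s$ is 0 at hubs and equals $\deg(h(u))-2$ at a non-hub $u$. Call $u$ *low* if $\sum_{w\in N(u)}s(w)>s(u)$. For a non-hub, this says that $\deg(h(u'))>\deg(h(u))$.

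Each vertex computes three bits: whether it violates well-formedness, whether it is a hub with only low neighbours, and whether it is any other hub. The network applies $\mathrm{sum}_2$ and accepts if the result is $(0,1,1)$. A coordinate of this result is 0 exactly if no vertex sets that bit, and 1 exactly if one vertex does.

Suppose the property holds, with hubs $a$ and $b$, where $a$ lies on a triangle. All paths from $b$ lead to $a$, so $\deg(a)>\deg(b)$ and all neighbours of $b$ are low. The non-hubs on a triangle at $a$ are not low. Hence the network accepts.

Conversely, suppose the network accepts. Then the graph is well formed and has two hubs $a$ and $b$, where $b$ has only low neighbours. So $b$ lies on no triangle, all its paths lead to $a$, and $\deg(a)>\deg(b)$. Hence $a$ lies on a triangle.

For inexpressibility, let $n\ge\max(c,3)$. Let $G$ consist of two hubs joined by $n$ paths of length 3, together with one triangle at one hub. Let $H$ consist of two hubs joined by $n+1$ such paths. Both graphs are connected and planar, and only $G$ has the property. Both have $2n+2$ non-hubs, among which each hub has at least $n$ neighbours and at least $n$ non-neighbours. So Lemma 16 applies to the colouring into hubs and non-hubs.

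*Directed graphs.* We capture strict linear orders, using the two counts of Funk and Kojelis. The network computes $(1,\deg(v))$ and keeps these coordinates until the final test. In two consecutive layers it stores the first coordinate of $\mathrm{sum}_1$ and of $\mathrm{sum}_2$. The two numbers agree exactly if all degrees are distinct, and the network rejects otherwise.

If the degrees are distinct, then so are the embeddings, and bounded sums are ordinary sums. The network can thus compute $n=|V|$, $n^2$ and $n^3$, and test whether

$$\sum_v\deg(v)=\binom n2\qquad\text{and}\qquad\sum_v\sum_{u\in N(v)}\deg(u)=\binom n3.$$

Given distinctness, the first equation says that the degrees are $0,\dots,n-1$. A vertex of degree $j$ contributes at least $\binom j2$ to the second sum, with equality exactly if its successors have degrees $0,\dots,j-1$. Since $\sum_{j<n}\binom j2=\binom n3$, the network accepts exactly the strict linear orders. ∎

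On directed graphs the bound 2 is optimal. A network with 1-bounded readout cannot separate graded-bisimilar points in graphs that realise the same graded bisimulation types. Ahvonen et al. (2026, Theorem 9) show that an FO formula is equivalent to a GML formula with $\exists_{\ge1}$ as soon as it is invariant for those such pairs in which the type counts are proportional.

## 6 Conclusion

We have extended the correspondence between ACR-GNNs and $\mathrm{GML}^\exists$ from FO to all aperiodic properties, and determined for which aggregation functions it holds within two broad classes. On directed graphs, a monoid aggregation function preserves the correspondence exactly if it has finite index. On undirected graphs, a tame function preserves it exactly if it is weakly bounded. In both cases the alternative is an FO property outside $\mathrm C^2$.

With sum aggregation, bounding the sum readout at 2 does not restore the correspondence. We have not given an exact description of the FO properties captured on that side of the boundary. Median and modular sum on undirected graphs are natural first cases to study.

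## References

- Ahvonen, V.; Funk, M.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2026. Expressive Power of Graph Transformers via Logic. arXiv:2508.01067.
- Ahvonen, V.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2024. Logical Characterizations of Recurrent Graph Neural Networks with Reals and Floats. arXiv:2405.14606.
- Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J. L.; and Silva, J. P. 2020. The Logical Expressiveness of Graph Neural Networks. In *ICLR*.
- Cuenca Grau, B.; Feng, E.; and Wałęga, P. A. 2026. The Correspondence Between Bounded Graph Neural Networks and Fragments of First-Order Logic. arXiv:2505.08021.
- Funk, M.; and Kojelis, D. 2026. Towards Understanding the Expressive Power of GNNs with Global Readout. arXiv:2604.22870.
- Ginsburg, S.; and Spanier, E. H. 1966. Semigroups, Presburger Formulas, and Languages. *Pacific Journal of Mathematics* 16.
- Hauke, S. P.; and Wałęga, P. A. 2026. Aggregate-Combine-Readout GNNs Are More Expressive Than Logic $\mathrm C^2$. arXiv:2508.06091.
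- Kopczyński, E.; and Tan, T. 2015. Regular Graphs and the Spectra of Two-Variable Logic with Counting. *SIAM Journal on Computing* 44.
- Kuusisto, A.; and Lutz, C. 2026. Where Modal Logic Meets Machine Learning: Graph Neural Networks. arXiv:2612.02011.
- Lampis, M. 2012. Algorithmic Meta-theorems for Restrictions of Treewidth. *Algorithmica* 64.
- Otto, M. 2019. Graded Modal Logic and Counting Bisimulation. arXiv:1910.00039.
- Schönherr, M.; and Lutz, C. 2026. Logical Characterizations of GNNs with Mean Aggregation. arXiv:2507.18145.

## A Proof of Lemma 4

Let $F$ be an extension of $G$ of size at most $r$, where $r\ge1$, and let $n,n'\ge2^{rq}$. We give a winning strategy for Duplicator in the $q$-round MSO game on $(F^n,v)$ and $(F^{n'},v)$.

On $G$, she copies every move. The *pattern* of a copy records how the sets and elements chosen so far meet its new vertices. With $j$ rounds left, she maintains that each pattern occurs equally often on both sides, or at least $2^{rj}$ times on both.

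An element move is answered by the corresponding vertex in a copy with the same pattern. This preserves the invariant, since $2^{rj}-1\ge2^{r(j-1)}$.

A set move splits the copies of each pattern into at most $2^r$ parts. If the two counts were equal, Duplicator reproduces the split. Otherwise, some part has at least $2^{r(j-1)}$ copies. She answers a part of size $s$ with $\min(s,2^{r(j-1)})$ copies, and adds all her remaining copies to such a large part.

At the end, the copies containing chosen elements are matched with copies of the same pattern. So the chosen elements form a partial isomorphism that respects the chosen sets.

In the $k$-pebble game, $n,n'\ge k$ suffices. Duplicator matches the pebbled copies, and answers a move in an unpebbled copy with the corresponding vertex of an unpebbled copy. Finally, over finite structures, least and partial fixed-point logic are contained in finite-variable infinitary logic. ∎

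## B Proof of Lemma 6

Choose the maps $g_i$ successively so that $g_i(a)=g_i(b)$ implies $a\approx b$ for $\mathsf{agg}_{i+1}$ on $\mathbb N^{\Lambda_i}$. In Case 1, let $g_i(a)$ be the $\approx$-class of $a$. In Case 2, take $\min(a,c)$. In Case 3, take $\min(a,c_i)$, where $c_i\geq1$ is the bound for $k=|\Lambda_i|$.

Let $G$ and $H$ have the same census. We show by induction on $i$ that, on both graphs together, $f^{(i)}$ is a function of $\tau_i$. This is clear for $i=0$.

For the step, let $x_\lambda$ be the embedding of the vertices of colour $\lambda\in\Lambda_i$, chosen arbitrarily if there are none. The readouts in $G$ and $H$ agree, because the censuses do. The aggregate at $v$ is $\mathsf{agg}_{i+1}(a_i(v)\cdot x)$, which depends only on $g_i(a_i(v))$. So $f^{(i+1)}(v)$ depends only on $\tau_{i+1}(v)$. It follows that the scheme determines $\mathcal P$.

In Case 3, put $c=\max_ic_i$. A sum capped at $c_i$ is determined by its summands capped at $c$. By induction, the colours of the threshold scheme $(L,c)$ therefore determine those of the scheme above. So the threshold scheme also determines $\mathcal P$. ∎

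## C Proof of Lemma 10

The *joint type* of a vertex $u$ is $(\tau(u),\tau^*(u))$, where $\tau$ is computed in $G$ and $\tau^*$ in $G^*$.

**Choosing which edges to keep.** Suppose $u$ loses an edge into the $\tau^*$-class $\lambda$. It keeps at least $kT$ edges into this class, and the class splits into at most $k$ joint types. We may therefore reselect the kept edges among those of $G$, without changing their number, so that for each joint type either all edges or at least $T$ edges are kept. Do this for all such $u$ and $\lambda$. By Lemma 5, this changes neither $\tau^*$ nor the membership of $(G^*,v)$ in $\mathcal P$.

Let $a(u,\mu)\ge a^*(u,\mu)$ be the numbers of successors of $u$ of joint type $\mu$ in $G$ and in $G^*$. Call $(u,\mu)$ *cut* if these numbers differ. In that case $a^*(u,\mu)\ge T$, so at least $T$ vertices have joint type $\mu$.

**Replacing cut edges by edges to copies.** Fix a representative vertex $r_\mu$ for each occurring joint type $\mu$. We build two graphs $K$ and $K^*$ by the same rule. Both contain $V$, labelled by joint types.

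For each cut pair $(u,\mu)$ and each $\varepsilon\in\{0,1\}$, add a set $W(u,\mu,\varepsilon)$ of new vertices with label $\mu$ and the features of $r_\mu$. This set has size $a(u,\mu)$ in $K$ and size $a^*(u,\mu)$ in $K^*$. For $u\in V$, define

$$O(u,\varepsilon)=\{w\in N^G(u)\mid (u,(\tau(w),\tau^*(w)))\text{ is not cut}\}\ \cup\bigcup_{\mu:\ (u,\mu)\text{ cut}}W(u,\mu,\varepsilon).$$

A vertex $u\in V$ receives the successor set $O(u,0)$. A vertex in $W(u,\mu,\varepsilon)$ receives the successor set $O(r_\mu,1-\varepsilon)$.

**Comparing $K$ with $G$, and $K^*$ with $G^*$.** In $K$, the successors of $u\in V$ have label counts $a(u,\cdot)$. Those of a new vertex labelled $\mu$ have label counts $a(r_\mu,\cdot)$. By Lemma 5, the first components of the labels are the types in $K$.

New vertices have only types that occur at least $T$ times in $G$. So by Lemma 9, $(K,v)$ and $(G,v)$ agree on $\mathcal P$. The same argument with second components shows that $(K^*,v)$ and $(G^*,v)$ agree on $\mathcal P$.

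**Comparing $K$ with $K^*$.** The vertices of a set $W(u,\mu,\varepsilon)$ have the same features, successors and predecessors. Because $\varepsilon$ alternates, there are no edges or loops within the set. Its vertices are therefore copies of one extension of size 1 of the remaining graph, whatever the sizes of the other sets.

Each set has at least $T>t_1$ elements in both graphs, and none contains $v$. By aperiodicity, enlarging the sets one at a time turns $K^*$ into $K$ without affecting $\mathcal P$. ∎

## D Proof of Lemma 14

Create the new vertices prescribed by Condition 1. Give a new vertex created for the view $(\lambda,\delta)$ exactly $\delta(\lambda')\le c$ *stubs* towards each type $\lambda'$. There are then $m_{\lambda,\lambda'}$ stubs from $\lambda$ towards $\lambda'$, where $m$ is evaluated at $y$. This number is 0 or at least $B$.

If $\lambda'$ is open to $\lambda$, any selection of these stubs can be *grounded*, that is, turned into edges to old vertices of type $\lambda'$. Indeed, the view $(\lambda,\delta)$ occurs in $G$, so $G$ has at least $\delta(\lambda')$ vertices of type $\lambda'$. The stubs of one vertex can thus be given distinct endpoints. Grounding respects Condition 2.

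We treat each unordered pair $\{\lambda,\lambda'\}$ separately, allowing $\lambda=\lambda'$.

- If each type is open to the other, ground all stubs between them.
- Suppose $\lambda\ne\lambda'$ and, say, $\lambda$ is not open to $\lambda'$. By (2), $m_{\lambda,\lambda'}=m_{\lambda',\lambda}+s_{\lambda',\lambda}$. Ground $s_{\lambda',\lambda}$ of the stubs from $\lambda$ towards $\lambda'$. This is allowed, since $s_{\lambda',\lambda}>0$ implies that $\lambda'$ is open to $\lambda$. Each side has $m_{\lambda',\lambda}$ stubs left, and we pair these across the two sides.
- Suppose $\lambda=\lambda'$ is not open to itself. By (2), $m_{\lambda,\lambda}$ is even, and we pair these stubs among themselves.

In the last two cases, the pairing is a multigraph of maximum degree at most $c$. It has either no edges or at least $B/2>2c(c+1)$ edges. We make it simple by the usual switching argument.

Choose a pairing that maximises the number of adjacent pairs of distinct vertices. Suppose that $uw$ is a loop or a repeated edge. At most $2(c+1)$ vertices are equal or adjacent to $u$ or $w$, and they meet at most $2c(c+1)$ edges. So some edge $u'w'$ avoids all of them. In the bipartite case, name its ends so that $u'$ is on the side of $u$.

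Replace $uw$ and $u'w'$ by $uw'$ and $u'w$. If $u'\ne w'$, this gains two adjacent pairs and loses at most one. If $u'=w'$, it gains at least one and loses none. Either outcome contradicts maximality.

Thus every stub becomes an edge of a simple undirected graph, and both conditions hold. ∎
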